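\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\alg}{\textsc{sv}}
\newcommand{\epoch}[1]{epoch~$\mathfrak{#1}$}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Seen}{\mathit{Seen}}
\newcommand{\Com}{\mathcal{C}}

\begin{document}

\title{Undependable Workers under Any Number of Oblivious Crashes:\\
Optimal Work with Linear Message Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized network supercomputing, $n$ processors must all learn the results
of $t\ge n$ independent tasks, although processors may crash and may compute results
incorrectly. We study this problem in a synchronous system with an oblivious adversary
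and unrestricted message size. In every round, the average error probability of the live
processors is assumed to be at most a known constant $p<\frac12$. For $t$ polynomial in $n$,
Davtyan, Konwar, Russell, and Shvartsman obtained work $O(t\log n\log\log n)$ with
$O(n\log n\log\log n)$ messages if $\Omega(n^\varepsilon)$ processors survive, and work
$O(tn^\varepsilon)$ with $O(n^{1+\varepsilon})$ messages if polylogarithmically many survive.
We give a randomized algorithm that needs only one survivor and has work $O(t\log t)$
and message complexity $O(n)$, with high probability. We also determine the leading
constant of the work. For failure probability $n^{-\alpha}$, with $\alpha>0$ fixed, let
$W=t\ln(tn^\alpha)/\big((1-2p)\ln\frac{1-p}{p}\big)$. For each fixed $\eta\in(0,1]$
and large $n$, the algorithm has work at most $(1+\eta)W$ and sends $O(n/\eta)$ messages.
Any algorithm that treats tasks as black boxes needs work $(1-o(1))W$, even without crashes.
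We prove that for small $\eta$ it also needs $\Omega(n/\eta)$ messages to keep its work
below $(1+\eta)W$ under all crash schedules.
\end{abstract}

\section{Introduction}\label{intro}

Volunteer computing platforms distribute large collections of independent tasks among
machines that nobody can vouch for. Such machines leave without notice, and some of the
answers they produce are wrong. The usual remedy is a master that assigns each task several
times and takes a vote. This remedy requires the master to outlive the computation.

Davtyan, Konwar, and Shvartsman~\cite{DKS11} showed that the workers can hold the vote
among themselves, provided that a constant fraction of them survives. Davtyan, Konwar,
Russell, and Shvartsman~\cite{DKRS} extended this approach to two harsher models. In model
$\mathcal F_{fp}$ there are $\Omega(n^\varepsilon)$ survivors, and in model $\mathcal F_{pl}$
there are $\Omega(\log^c n)$ survivors, for constants $\varepsilon\in(0,1)$ and $c\ge1$.
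Their bounds on work and communication grow as the guaranteed number of survivors shrinks.
They left open the derivation of lower bounds, and of upper bounds that depend on the actual
number of crashes.

The purpose of this paper is to determine what crashes cost in this setting. We show that,
with a linear number of messages, any number of crashes adds only an arbitrarily small constant
fraction to the work that an infallible master would need. We also determine, up to a constant
factor, how the number of messages must grow as this fraction decreases.

\medskip
\p{Contributions.}
We consider $n$ synchronous processors with private coins and reliable point-to-point messages,
and $t\ge n$ tasks. An oblivious adversary assigns error probabilities and schedules crashes.
In every round the average error probability of the live processors must be at most a constant
$p=\frac12-\zeta$. The algorithm knows $p$, but neither the individual probabilities nor the
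number of crashes. For a target failure probability $n^{-\alpha}$, put
\[
D=(1-2p)\ln\frac{1-p}{p},\qquad W=\frac{t\ln(tn^\alpha)}{D}=\Theta(t\log t).
\]
All results are for fixed $\zeta$, $\alpha$, and $\eta\in(0,1]$, and for sufficiently large $n$.

\begin{itemize}
\item[\bf 1.]
We present an algorithm that tolerates any $f\le n-1$ crashes. With probability at least
$1-n^{-\alpha}$, all survivors halt with the correct results, the work is at most $(1+\eta)W$,
the time is at most $(1+\eta)W/(n-f)$, and $O(n/\eta)$ messages are sent
(Theorem~\ref{thm:main}). Work includes the rounds spent waiting.
Table~\ref{tab} gives the comparison with~\cite{DKRS}.

\item[\bf 2.]
We show that these bounds are optimal among algorithms that treat tasks as black boxes
(Theorem~\ref{thm:lower}). When all error probabilities equal $p$, work $(1-o(1))W$ is
necessary under every crash schedule. An algorithm limited to $n/2$ messages needs work
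$\Omega(nt\log t)$.

\item[\bf 3.]
We prove a matching trade-off between work and communication (Theorem~\ref{thm:tradeoff}).
For a constant $\mu\ge1$, a black-box algorithm limited to $\mu n$ messages needs work
$(1+\Omega(1/\mu))W$ under some crash schedule. Thus for every sufficiently large constant $\mu$,
the optimal work with $\mu n$ messages is $(1+\Theta(1/\mu))W$. The proof allows processors
to convey information by remaining silent.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Survivors & Source & Time & Work & Messages\\
\hline
$\Omega(n^\varepsilon)$ & \cite{DKRS} & $O(\frac{t}{n^\varepsilon}\log n\log\log n)$
 & $O(t\log n\log\log n)$ & $O(n\log n\log\log n)$\\
 & here & $O(\frac{t}{n^\varepsilon}\log n)$ & $O(t\log n)$ & $O(n)$\\
$\Omega(\log^c n)$ & \cite{DKRS} & $O(t)$ & $O(tn^\varepsilon)$ & $O(n^{1+\varepsilon})$\\
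 & here & $O(t/\log^{c-1}n)$ & $O(t\log n)$ & $O(n)$\\
$n-f\ge1$ & here & $O(\frac{t}{n-f}\log n)$ & $O(t\log n)$ & $O(n)$\\
\hline
\end{tabular}
\caption{High-probability bounds for $t$ polynomial in $n$. They hold for all $t\ge n$ if a chunk of
$\lceil t/n\rceil$ tasks is treated as a single task, as in~\cite{DKRS}; see Corollary~\ref{cor}.}
\label{tab}
\end{table}

\p{Prior work.}
Fern\'andez et al.~\cite{FGLS} and Konwar et al.~\cite{KRS} study voting among untrusted workers
under a reliable master. The latter work includes an $\Omega(t\log n)$ lower bound on work in its
model. Augustine et al.~\cite{AHKSW} tolerate a majority of adversarial workers, using a reliable
supervisor and tasks whose outputs can be verified cheaply.

The closest work is~\cite{DKRS}, which has the best bounds we know of for the decentralized
problem with a sublinear number of survivors. From it and from~\cite{DKS11} we take the random
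choice of tasks, the forwarding of cumulative knowledge, and the notion of an ``enlightened''
processor. Related papers estimate the reliability of individual workers~\cite{DKS14a} and use
such estimates to relax the assumption on the average~\cite{DKS14b}. We keep that assumption.

In the Do-All problem processors crash, but each task needs to be performed only once.
Dwork et al.~\cite{DHW} introduced it and used checkpointing to limit the work lost in a crash;
see~\cite{CGKS,FG} for later results. Gossip with $O(n)$ messages against an oblivious adversary
that crashes a constant fraction of the processors is due to Gilbert and Kowalski~\cite{GK} and
Alistarh et al.~\cite{AGGZ}. We borrow their idea of a small random committee whose members find
one another through random intermediaries. Our setting calls for up to $\Theta(\log n)$ successive
exchanges within a total budget of $O(n)$ messages, with no lower bound on the number of survivors.
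When few processors remain, we use a gradually increasing probability of volunteering, a familiar
device in contention resolution.

With one processor and no crashes, our problem is a case of computing with noisy
queries~\cite{FRPU}. Accepting a value once it has a sufficient lead is Wald's sequential
test~\cite{Wald}. The leading constant $1/D$ is known for threshold functions and counting in that
centralized model~\cite{WGZW,GLX}. Accordingly, we do not claim the basic lower bound on work as
new in substance. We give a short change-of-measure proof because the trade-off builds on it.

\p{Document structure.}
Section~\ref{model} defines the model. Section~\ref{algorithm} describes the algorithm and
Section~\ref{analysis} analyzes it. Section~\ref{lower} proves the lower bounds, and
Section~\ref{conclusion} lists open questions.

\section{Model of Computation and Definitions}\label{model}

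\p{System model.}
The processors have identifiers in $P=[n]$, know $n$ and $t$, and start together. Each round
$r=1,2,\dots$ consists of a \emph{send}, a \emph{receive}, and a \emph{compute} step. A processor
may send to any set of processors, and the messages arrive in the receive step of the same round.
As in~\cite{DKRS}, message size is unrestricted and local bookkeeping takes negligible time.
There is no shared randomness.

\p{Tasks.}
The tasks have identifiers in $[t]$, where $t\ge n$. They are independent and may be repeated,
and any processor can perform any one task in a compute step. Outcomes are binary in the lower
bounds. The upper bound allows any finite set of outcomes and arbitrary incorrect values.
An execution \emph{succeeds} if every processor eventually crashes or halts, and every processor
that halts holds the correct results of all tasks.

\p{Model of adversity.}
Before the execution, the adversary fixes a probability $p_i\in[0,1]$ for each processor $i$.
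Each time $i$ performs a task, the result is incorrect with probability $p_i$, independently of
everything that happened before. The adversary also fixes a \emph{crash schedule}. The schedule says
which processors crash, when they crash, and which destinations still receive what a processor sends
in the round of its crash. In all other respects processors follow the algorithm.

Let $P_r$ be the set of processors not scheduled to crash before round $r$; these are \emph{live}
in round $r$. A live processor that has not halted is \emph{running}. Fix $\zeta\in(0,\frac12)$
and let $p=\frac12-\zeta$. The adversary is \emph{admissible} if
\begin{equation}\label{eq:avg}
P_r\neq\emptyset\quad\text{and}\quad\frac1{|P_r|}\sum_{i\in P_r}p_i\le p
\qquad\text{for every round } r .
\end{equation}
The correctness proof of~\cite[Theorem~1]{DKRS} uses the same round-by-round condition.
Models $\mathcal F_{fp}$ and $\mathcal F_{pl}$ add lower bounds on $|P_r|$, which we do not need.

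\p{Measures of efficiency.}
The \emph{time} $T$ of an execution is the last round in which some processor is running.
The \emph{work} is the sum, over all rounds, of the number of running processors.
\emph{Message complexity} counts all point-to-point messages, including those addressed to crashed
or halted processors. A \emph{slot} is a pair $(i,r)$ with $i\in P_r$, and
$\Phi(T)=\sum_{r\le T}|P_r|$ is the number of slots in the first $T$ rounds.
The work is at most $\Phi(T)$. If $f$ processors crash, then $\Phi(T)\ge(n-f)T$.

We fix $\alpha>0$, write $\log$ for $\log_2$, and use throughout the notation
\[
\lambda=\frac{1-p}{p},\qquad D=2\zeta\ln\lambda,\qquad \Lambda=\ln(tn^\alpha),\qquad W=\frac{t\Lambda}{D}.
\]
Note that $\ln t\le\Lambda\le(1+\alpha)\ln t$. Asymptotic statements refer to $n\to\infty$ and
are uniform in $t\ge n$ and in the adversary. In the analysis, an event occurs \whp{} if its
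probability is $1-o(n^{-\alpha})$.

\section{Algorithm Description}\label{algorithm}

Algorithm \alg{} (for Staged Voting) divides time into stages of slowly growing length. Processors
perform tasks continuously and try to pool their knowledge once per stage. The stages are short
enough that crashes destroy only a small fraction of the work.

Processors never estimate how many of them are left, because the round number tells them enough.
If the computation is still in progress in round $r$, then $O(W/r)$ processors are live.
If far fewer are live, then the current stage contains very little work, and it does no harm
if its exchange fails.

The vote has two phases. In \emph{broad} mode a processor samples all tasks uniformly, and this settles
all but a vanishing fraction of them. In \emph{narrow} mode it samples only the unsettled tasks.
Processors need not agree on the set of unsettled tasks or on the time to change mode.
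The pseudocode is in Figure~\ref{fig:alg}.

\p{Parameters.}
Given $\eta\in(0,1]$, let $c_0=4\lambda/D+11/(2\zeta)+7$, $\gamma=\eta/(13c_0)$, and
$\Delta=13\gamma W$. The quantity $\Delta$ will bound the number of slots that a processor may be
unaware of. Define
\[
h=\frac{\Lambda+4\lambda\Delta/t}{\ln\lambda},\qquad
N_1=\frac{th+5\Delta}{2\zeta},\qquad
N_2=N_1+3\Delta+\frac{3\Delta}{\zeta},\qquad
t'=\Big\lceil\frac{t}{\sqrt\Lambda}\Big\rceil .
\]
These choices give
\begin{equation}\label{eq:budget}
N_2+4\Delta=W+c_0\Delta=(1+\eta)W\le 2W .
\end{equation}
Stage $k=0,1,\dots$ consists of rounds $r_k+1,\dots,r_{k+1}$, where
\[
r_0=0,\qquad u_k=r_k+W/n,\qquad r_{k+1}=r_k+\lfloor\gamma u_k\rfloor .
\]
Its \emph{nominal population} is $\nu_k=W/u_k$, so $\nu_0=n$. The stages with $\nu_k\ge n^{9/10}$
form \epoch{a}, and the later stages form \epoch{b}.

\p{Local knowledge and state.}
At the outset each processor becomes a \emph{member} of the committee $\Com$ with probability
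$n^{-3/4}$. The \emph{knowledge} of processor $i$ consists of five sets.
\begin{itemize}
\item $R_i$ contains at most one \emph{record} per slot. A record names its slot and the mode
used in it. It contains a task and the value computed for it, unless it is \emph{blank}.
\item $V_i$ contains \emph{verdicts}, that is, pairs consisting of a task and an accepted value.
\item $C_i$ contains processors known to be members.
\item $E_i$ contains processors known to be \emph{enlightened}, that is, to have fixed their results.
\item $G_i$ contains processors known to be \emph{gone}, that is, crashed or halted.
\end{itemize}
All five sets start empty, except that $C_i=\{i\}$ for a member. Every message carries the entire
knowledge of its sender, and the recipient merges it into its own by taking unions.

\begin{figure}[t]
\hrule\medskip
\small
\noindent{\bf At the start of each stage:}
\begin{enumerate}
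\item If the mode is broad and $|R_i|\ge N_1$, switch to narrow mode and issue verdicts as follows.
Add $(j,v)$ to $V_i$ whenever, among the broad records for task $j$ in $R_i$, those with value $v$
outnumber all the others together by at least $h$.
\item If $i\notin E_i$ and $|R_i|\ge N_2$, add $i$ to $E_i$ and fix the results. The result of task $j$
is given by a verdict for $j$ if $V_i$ has one. Otherwise it is a most frequent value among the
narrow records for $j$ in $R_i$.
\item If $E_i\cup G_i=P$, and either $i$ is not a member or $C_i\cup G_i=P$, then \emph{retire}.
\end{enumerate}
\noindent{\bf In each round of the stage:}
\begin{enumerate}\setcounter{enumi}{3}
\item \emph{Send, Receive:} follow the exchange protocol of the current epoch.
\item \emph{Compute:} add one record to $R_i$, as follows.
\begin{itemize}
\item In broad mode, perform a uniformly random task.
\item In narrow mode, list the tasks that have no verdict in $V_i$, and draw $y$ uniformly from $[t']$.
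If the list has at least $y$ and at most $t'$ entries, perform its $y$th entry.
Otherwise the record is blank.
\end{itemize}
\end{enumerate}
\noindent{\bf At the end of the stage:} halt if retired.
\medskip\hrule
\caption{Algorithm \alg{} at processor $i$. The initial mode is broad.}
\label{fig:alg}
\end{figure}

\p{Control flow.}
Both exchange protocols are built from \emph{polls}. A poll of $q$ by $i$ takes two rounds. In the
first round $i$ sends a message to $q$, and in the second round $q$ replies. If no reply arrives,
then $i$ adds $q$ to $G_i$. Running processors answer all polls.

\begin{description}
\item[Setup.]
In rounds 1 and 2, each member polls each processor independently with probability $n^{-1/3}$.

\item[Exchange in \epoch{a}.]
Starting in its third round, stage $k$ runs two \emph{sweeps}. At the start of a sweep each member $i$
sets $\Seen_i=\emptyset$. A sweep consists of three-round \emph{attempts}
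$j=0,\dots,J$, where $J=\lceil4\log\log n\rceil$. In attempt $j$, member $i$ tosses a coin for
each $q\in P$, with probability of heads
\[
\theta_{k,j}=2^jn^{3/4}/\nu_k .
\]
It polls $q$ if the coin shows heads and $q\notin \Seen_i\cup G_i$. After the second round it adds
the polled processors to $\Seen_i$. In the third round it sends a \emph{report} containing $\Seen_i$
to all of $C_i$, and the recipients merge this set into their own.

\item[Exchange in \epoch{b}.]
At the start of the stage every running processor is \emph{waiting}. Let $Q=\lceil n^{1/20}\rceil$.
For $j=\lceil2\log n\rceil,\dots,1,0$, in this order, the stage runs $Q$ three-round \emph{trials}
with \emph{rate} $\rho=2^{-j}$. In a trial each waiting processor \emph{volunteers} with probability
$\rho$. A volunteer $i$ polls all of $P\setminus G_i$. In the third round it sends a \emph{summary}
to all of $P\setminus G_i$ and stops waiting. Every recipient of a summary also stops waiting.
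\end{description}

The protocols are well defined for large $n$. In \epoch{a} we have
$\theta_{k,j}\le2n^{-3/20}\log^4n<1$, and the sweeps take $O(\log\log n)$ rounds, while every stage
has $\Omega(\log n)$ rounds. In \epoch{b} the trials take $O(n^{1/20}\log n)$ rounds, while a
stage has at least $\lfloor\gamma W/n^{9/10}\rfloor\ge n^{1/10}$ rounds.

\p{Reaching termination.}
A processor must not halt merely because it knows the results. If the accurate processors left
early, the others might no longer have an average error probability below $\frac12$. Step~3 therefore
makes it wait until everybody is enlightened or gone. A member also waits until all non-members
are gone, since they rely on the committee for communication in \epoch{a}. A retired processor
takes full part in its last stage.

\section{Algorithm Analysis}\label{analysis}

Fix an admissible adversary and let $n$ be sufficiently large. We first count the slots whose records
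may be lost. We then analyze the two epochs, and finally the vote and termination.
Hidden constants in this section may depend on $\zeta$, $\alpha$, and $\eta$. The leading terms of the
message count are given explicitly.

\subsection{Foundational Lemmas}

We use two standard concentration inequalities; see~\cite{BLM}.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_N$ be independent random variables and let $y>0$.
\begin{enumerate}
\item[(i)] (Bernstein) If all $X_i\in[-1,1]$ and $X=\sum_iX_i$ has variance at most $v$, then
$\Prb[\,|X-\Ex X|\ge y\,]\le2\exp(-y^2/(2v+4y/3))$.
\item[(ii)] (Bounded differences) If $X$ is a function of $X_1,\dots,X_N$ that changes by at most $d$
when one argument changes, then $\Prb[X\ge\Ex X+y]\le\exp(-2y^2/(Nd^2))$.
\end{enumerate}
\end{lemma}

Let $L_k=P_{r_k+1}$ be the set of processors live at the start of stage $k$, and let $m_k=|L_k|$.
Let $w_k=\Phi(r_k)$ be the number of slots before stage $k$, and let $k^*$ be the last stage with
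$w_k\le2W$. We analyze stages $0,\dots,k^*$. Lemma~\ref{lem:halt} will show that the execution
ends within them \whp.

\begin{definition}
Stage $k$ is \emph{thin} if it belongs to \epoch{a} and $m_{k+1}<\nu_k/\log^2n$.
A slot $(i,r)$ of stage $k$ is a \emph{core} slot if $i\in L_{k+2}$ and stage $k+1$ is not thin.
All other slots are \emph{stray}.
\end{definition}

These notions depend only on the crash schedule. In any round, the set of processors that own a
core slot is either empty or one of the sets $P_r$. Hence \eqref{eq:avg} gives the following:
if $A$ is the set of all core slots in some set of stages, then
\begin{equation}\label{eq:core}
\sum_{(i,r)\in A}(p_i-p)\le0 .
\end{equation}

\begin{lemma}\label{lem:count}
(i) For $k\le k^*$ we have $m_k\le3\nu_k$, and stage $k$ has at most $3\gamma W$ slots.
(ii) We have $k^*=O(\log n)$ and $\sum_{k\le k^*}m_k\le9n/\gamma$.
(iii) Stages $0,\dots,k^*$ contain at most $10\gamma W$ stray slots.
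\end{lemma}

\begin{proof}
(i) We have $m_kr_k\le w_k\le2W$ and $m_kW/n\le W$. So $m_ku_k\le3W$, which gives both claims.

(ii) Since $\gamma u_0\ge1$, we have $(1+\gamma/2)u_k\le u_{k+1}\le(1+\gamma)u_k$. By (i),
$1\le m_k\le3n(1+\gamma/2)^{-k}$ for $k\le k^*$. This bounds $k^*$, and the sum is at most
$3n(1+2/\gamma)\le9n/\gamma$.

(iii) First count the slots that are stray because their owner crashes too soon. For a processor
$i$ with such slots, let $k(i)\le k^*$ be the first $k$ with $i\in L_k\setminus L_{k+2}$.
These slots lie in stages $k(i)$ and $k(i)+1$, so there are at most $3\gamma u_{k(i)}$ of them.
Processor $i$ owns $r_{k(i)}$ slots before stage $k(i)$, and therefore
$\sum_iu_{k(i)}\le w_{k^*}+W\le3W$. This accounts for at most $9\gamma W$ slots.

Any other stray slot lies in a stage $k$ such that stage $k+1$ is thin, and its owner is in $L_{k+2}$.
Stage $k$ has at most $m_{k+2}\gamma u_k\le\gamma W/\log^2n$ such slots. By (ii), their total number is
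at most $\gamma W$.
\end{proof}

\begin{lemma}\label{lem:safe}
The sets $G_i$ contain only crashed or halted processors. When the first processor halts, all live
processors are enlightened.
\end{lemma}

\begin{proof}
If $i$ adds $q$ to $G_i$ after a poll, then $i$ survived the first round of the poll, so its message
was not lost. The missing reply means that $q$ crashed or halted.
Suppose the first halt occurs at the end of stage $k$, at processor $i$. At the start of that stage
$E_i\cup G_i=P$, and $G_i$ contained only crashed processors. Hence $L_k\subseteq E_i$.
\end{proof}

A processor \emph{runs through} stage $k$ if it is running at the start of the stage and belongs to
$L_{k+1}$. Its knowledge at the start of a stage always means its knowledge after steps 1--3.

\begin{definition}
A stage is \emph{complete} if the following holds at its end, for every $i$ that runs through it and
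every $q\in P$. Either $q\in G_i$, or $q$ was running at the start of the stage and $i$ holds all the
knowledge that $q$ had then.
\end{definition}

\subsection{Analysis for Epoch $\mathfrak a$}

Call the schedule \emph{dense} if $|P_3|\ge n^{4/5}$. If it is not dense, then all stages of
\epoch{a} are thin.

\begin{lemma}\label{lem:committee}
The following hold \whp, simultaneously for all stages $k\le k^*$ of \epoch{a}.
\begin{enumerate}
\item[(i)] $|\Com\cap L_k|\le6n^{-3/4}\nu_k$. In particular, $|\Com|\le6n^{1/4}$.
\item[(ii)] If stage $k$ is not thin, then $|\Com\cap L_{k+1}|\ge n^{-3/4}\nu_k/(2\log^2n)$.
\item[(iii)] If the schedule is not dense, then $|\Com\cap P_3|\le2n^{1/20}$.
\item[(iv)] If the schedule is dense, then after round 2 every $i\in\Com\cap P_3$ has
$C_i\supseteq\Com\cap P_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $L_k$ and $P_3$ are fixed in advance, $m_k\le3\nu_k$, and $n^{-3/4}\nu_k\ge n^{3/20}$.
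By Lemma~\ref{lem:conc}(i), each inequality in (i)--(iii) fails with probability
$\exp(-n^{\Omega(1)})$. Two members in $P_3$ learn of each other if both poll the same processor of
$P_3$ during the setup. In a dense schedule this fails with probability at most
$(1-n^{-2/3})^{n^{4/5}}\le\exp(-n^{2/15})$. Take a union bound over stages and pairs.
\end{proof}

In the next two proofs we condition on a committee and a setup that satisfy Lemma~\ref{lem:committee}.
We regard the coins of all members for all attempts as tossed in advance.

\begin{lemma}\label{lem:a-complete}
The following holds \whp. Every stage $k\le k^*$ of \epoch{a} that is not thin, and before which
no member has halted, is complete.
\end{lemma}

\begin{proof}
Consider a stage $k\le k^*$ of \epoch{a} that is not thin, one of its sweeps, and $q\in P$.
The probability that no member in $L_{k+1}$ has heads for $q$ in the last attempt is at most
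\[
\exp\big(-\theta_{k,J}\,|\Com\cap L_{k+1}|\big)\le\exp\big(-\tfrac12\log^2n\big).
\]
So \whp{} such a member exists for every choice of stage, sweep, and $q$. Assume this, and suppose
that no member has halted before stage $k$. The schedule is dense, so a report by a member in
$L_{k+1}$ reaches all live members.

Knowledge travels together with the sets $\Seen$. Hence $q\in\Seen_i$ implies that $q\in G_i$, or that
$i$ holds the contents of a reply sent by $q$ in this sweep. Let $i\in L_{k+1}$ be a member with heads
for $q$ in the last attempt of the first sweep. Then $q\in\Seen_i\cup G_i$ when $i$ sends its report.
Thus after the first sweep every live member satisfies the condition for completeness, for all $q$.

Now let $q$ run through the stage. In the second sweep, likewise, some member $i$ ends up with
$q\in\Seen_i\cup G_i$. By Lemma~\ref{lem:safe}, $q\notin G_i$. So a poll of the second sweep reached $q$,
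and this poll carried the required knowledge.
\end{proof}

The next lemma must also cover the stages in which the exchange fails. The point is that the committee
remembers crashes, so a crashed processor costs $O(1)$ expected polls over all later stages together.

\begin{lemma}\label{lem:a-messages}
The stages $k\le k^*$ of \epoch{a} use at most $310\,n/\gamma$ messages \whp.
\end{lemma}

\begin{proof}
There are $O(\log n\log\log n)$ attempts. Each has at most $|\Com|^2=O(\sqrt n)$ reports, so there are
$o(n)$ reports in all. The setup has $O(n^{11/12})$ polls in expectation. If the schedule is not dense,
then the expected number of polls in an attempt is at most
$2n^{1/20}\cdot n\cdot2n^{-3/20}\log^4n=4n^{9/10}\log^4n$. Both counts are bounded by sums of
independent coins with these means, so by Lemma~\ref{lem:conc}(i) they total $o(n)$ \whp.

It remains to count the polls made in the sweeps of a dense schedule. A member that halts has
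reported knowledge with $C_i\cup G_i=P$ to all live members during its last stage. From then on only
members are polled, which adds $o(n)$ polls. We may therefore restrict attention to the attempts before
the first member halts.

For each $q\in P$, partition the attempts into \emph{periods}. Each sweep of a stage $k$ with
$q\in L_k$ is one period. All attempts of the stages with $q\notin L_k$ together form one more period.
Summed over $q$, the number of periods is at most $2\sum_{k\le k^*}m_k+n\le19n/\gamma$.

Fix a period of $q$ and number its attempts $a=1,2,\dots$. Let $\theta_a$ be the probability of heads in
attempt $a$, let $s_a$ be the number of members live at its start, and let $x_a=\theta_as_a$.
Lemma~\ref{lem:committee}(i) gives $x_1\le6$. Also $\theta_{a+1}\le2\theta_a$, both within a sweep
and from one sweep to the next.

Call attempt $a$ \emph{decisive} if some member that is still live at the start of attempt $a+1$ has
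heads for $q$ in attempt $a$. This member reports to all live members, and each of them then has
$q\in\Seen_i\cup G_i$. In the period after the crash of $q$, each of them in fact has $q\in G_i$, since
$q$ cannot reply. In either case $q$ is not polled again in the period.

Let $Z$ be the number of heads for $q$ among live members in the attempts up to and including the first
decisive one, or in the whole period if none is decisive. Then $Z$ bounds the number of polls of $q$
that we have to count in this period. Attempt $a$ fails to be decisive with probability at most
$e^{-\theta_as_{a+1}}\le e^{-x_{a+1}/2}$. Therefore
\[
\Ex Z\le x_1+\sum_{a\ge2}x_a\,e^{-(x_2+\dots+x_a)/2}\le6+\int_0^\infty e^{-y/2}\,dy=8 .
\]
The variables $Z$ of different periods depend on disjoint sets of coins, so they are independent.
Each is at most $|\Com|$ times the number of attempts, which is below $n^{1/3}$. By
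Lemma~\ref{lem:conc}(ii), their sum exceeds $152n/\gamma+n$ with probability $\exp(-\Omega(n^{1/3}))$.
Each poll costs at most two messages, and the lemma follows.
\end{proof}

\subsection{Analysis for Epoch $\mathfrak b$}

\begin{lemma}\label{lem:b-complete}
Every stage of \epoch{b} is complete.
\end{lemma}

\begin{proof}
A volunteer that reaches the third round of its trial has polled every processor that it did not know
to be gone. So it satisfies the condition for completeness, and so does every recipient of its summary.
A processor that runs through the stage either receives a summary or volunteers itself, at the latest
when the rate is~1.
\end{proof}

\begin{lemma}\label{lem:b-messages}
Let $z=\lceil30(\alpha+1)\rceil$. The stages $k\le k^*$ of \epoch{b} use at most $60zn/\gamma$
messages \whp.
\end{lemma}

\begin{proof}
Fix a stage and condition on the execution before it. Processors halt only at the ends of stages, so
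the set of running processors is now determined for every round of the stage. We show that the stage
has at most $2z$ volunteers, except with probability $O(n^{-\alpha-1})$.

Let $a_j$ be the number of running processors that are waiting at the start of the $j$th trial, and let
$\rho_j$ be the rate of that trial. The sequence $a_j$ is non-increasing, and it drops to zero as soon
as a volunteer survives its trial. Put $\tau=(\log^2n)/Q$.

We first claim that $a_j\rho_j\le\tau$ for all $j$, except with probability $\exp(-\Omega(\log^2n))$.
At the lowest rate, $a_j\rho_j\le1/n\le\tau$. Suppose the bound fails at rate $2\rho$. Then in each of
the $Q$ trials with rate $\rho$, more than $\tau/(2\rho)$ waiting processors were scheduled to survive the
trial, and none of them volunteered. Given the past, this has probability at most $e^{-\tau/2}$ in one
trial, and hence at most $e^{-Q\tau/2}$ in all $Q$. A union bound over the rates proves the claim.
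For the next two estimates, stop the stage just before the first trial that violates the bound.

Call a volunteer \emph{doomed} if it crashes during its trial. At most $a_j-a_{j+1}$ waiting processors
crash during trial $j$. So in every execution the probabilities of the coins that could produce a doomed
volunteer add up to at most
\[
\sum_j(a_j-a_{j+1})\rho_j\le\tau\sum_{j:\,a_j>0}\frac{a_j-a_{j+1}}{a_j}\le\tau(1+\ln n)\le n^{-1/30}.
\]
Reveal the coins one at a time. At any point, the conditional probability of a further doomed volunteer
is at most $n^{-1/30}$. Hence there are $z$ or more with probability at most
$n^{-z/30}\le n^{-\alpha-1}$. The volunteers that are not doomed all belong to a single trial $j$. Once
the first of them is revealed, the probability of $z$ more is at most $(a_j\rho_j)^z\le n^{-\alpha-1}$.

Thus \whp{} each of the $O(\log n)$ stages has at most $2z$ volunteers. A volunteer $i$ accounts for at
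most $3|P\setminus G_i|$ messages. This is at most $3n$ in the first stage of the epoch. In a later stage
$k$ it is at most $3m_{k-1}$, because stage $k-1$ was complete. By Lemma~\ref{lem:count}(ii), the total
is at most $6z(n+9n/\gamma)\le60zn/\gamma$.
\end{proof}

\subsection{Correctness of the Results}

Let $\mathcal G$ be the event that the conclusions of Lemmas~\ref{lem:committee}
and~\ref{lem:a-complete} hold. It occurs \whp. Let $k_1,k_2,k_3,k_4$ be the first stages $k$ for which
$w_k$ is at least
\[
N_1,\qquad N_1+\Delta,\qquad N_2,\qquad N_2+\Delta,
\]
respectively. By Lemma~\ref{lem:count}(i), each of these thresholds is exceeded by less than $\Delta$.
By~\eqref{eq:budget}, $k_4\le k^*$. The four stages depend only on the schedule.

\begin{lemma}\label{lem:views}
Assume $\mathcal G$.
\begin{enumerate}
\item[(i)] If $k\le k^*$ and no processor has halted before stage $k$, then at the start of stage $k$
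every $i\in L_k$ holds the records of all core slots of stages $0,\dots,k-2$. There are at least
$w_k-\Delta$ such slots, and $|R_i|\le w_k$.
\item[(ii)] Processors switch to narrow mode only at the start of stages $k_1,\dots,k_2$, and all of
$L_{k_2}$ have switched by the start of stage $k_2$. Processors become enlightened only at the start of
stages $k_3,\dots,k_4$, and all of $L_{k_4}$ are enlightened by the start of stage $k_4$.
No processor halts before stage $k_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(q,r)$ be a core slot of stage $k'\le k-2$. Stage $k'+1$ is not thin, so it is complete by
Lemma~\ref{lem:a-complete} or~\ref{lem:b-complete}. Both $q$ and $i$ run through it, so $q\notin G_i$ at
its end, and $i$ obtains the record. The other slots before stage $k$ are stray or lie in stage $k-1$.
By Lemma~\ref{lem:count} there are at most $13\gamma W=\Delta$ of them.

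(ii) Since $|R_i|\le w_k$ always holds at the start of stage $k$, nobody switches before stage $k_1$, and
nobody is enlightened before stage $k_3$. By Lemma~\ref{lem:safe}, nobody halts before stage $k_3$.
Part (i) now gives $|R_i|\ge N_1$ at the start of stage $k_2$. If somebody halts before stage $k_4$,
then all of $L_{k_4}$ are enlightened by Lemma~\ref{lem:safe}. Otherwise (i) gives $|R_i|\ge N_2$ at the
start of stage $k_4$.
\end{proof}

Different processors vote on different sets of records, and a union bound over these sets would spoil
the leading constant. Instead we bound all of them by a single tally, in which every record that a
processor might lack is counted as a wrong vote.

\begin{lemma}\label{lem:broad}
The following holds \whp. All verdicts are correct, and every processor in narrow mode lacks verdicts
for at most $t'$ tasks.
\end{lemma}

\begin{proof}
Let $A$ be the set of core slots of stages $0,\dots,k_1-2$, and let $A'$ be the set of all other slots
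before stage $k_2$. By Lemma~\ref{lem:count},
\[
|A|\ge N_1-\Delta,\qquad |A|+|A'|\le N_1+2\Delta\le2W,\qquad |A'|\le3\Delta .
\]
For every slot $s=(i,r)$, draw in advance a uniform task and an error bit with mean $p_i$, to be used if
a broad record is produced in $s$. Let $X_{s,j}$ be $0$ if the task drawn is not $j$. Otherwise let it be
$-1$ for an error and $+1$ for no error. Put
\[
S_j=\sum_{s\in A}X_{s,j}-\sum_{s\in A'}|X_{s,j}| .
\]
This is a sum of independent variables; we do not condition on $\mathcal G$ when estimating it.

On $\mathcal G$, Lemma~\ref{lem:views} shows that all slots of $A$ have broad records, that every
processor issuing verdicts holds these records, and that its other records come from $A'$. So its
correct broad records for $j$ outnumber its incorrect ones by at least $S_j$. It issues no wrong verdict
for $j$ unless $S_j\le-h$, and it issues the correct verdict if $S_j\ge h$.

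For $s=(i,r)$, the definition of $\lambda$ gives
\[
\Ex\,\lambda^{-X_{s,j}}=1+\frac{(1-p_i)/\lambda+p_i\lambda-1}{t}=1+\frac{(\lambda-1/\lambda)(p_i-p)}{t},
\qquad
\Ex\,\lambda^{|X_{s,j}|}=1+\frac{\lambda-1}{t}.
\]
Using $1+y\le e^y$ and \eqref{eq:core}, we obtain $\Ex\,\lambda^{-S_j}\le e^{3\lambda\Delta/t}$.
By Markov's inequality, the probability that $S_j\le-h$ for some $j$ is at most
\[
t\lambda^{-h}e^{3\lambda\Delta/t}=n^{-\alpha}e^{-\lambda\Delta/t}=o(n^{-\alpha}),
\]
because $\Delta/t=\Theta(\Lambda)$ tends to infinity.

Let $U=\{j:S_j<h\}$. By \eqref{eq:core},
\[
\Ex S_j\ge\frac{2\zeta|A|-|A'|}{t}\ge\frac{2\zeta N_1-4\Delta}{t}=h+\frac{\Delta}{t}.
\]
The variance of $S_j$ is at most $2W/t$. Chebyshev's inequality gives
$\Prb[j\in U]\le2Wt/\Delta^2=O(1/\Lambda)$, so $\Ex|U|\le t'/2$. Changing the draw of one slot changes
$|U|$ by at most 2. By Lemma~\ref{lem:conc}(ii),
\[
\Prb[\,|U|>t'\,]\le\exp\big(-t'^2/(16W)\big)\le\exp\big(-Dt/(16\Lambda^2)\big)=o(n^{-\alpha}).
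\]
On $\mathcal G$, a processor in narrow mode has verdicts for all tasks outside $U$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:narrow}
All results fixed by enlightened processors are correct \whp.
\end{lemma}

\begin{proof}
Let $B$ be the set of core slots of stages $k_2,\dots,k_3-2$, and let $B'$ be the set of all other slots
of stages $k_1,\dots,k_4-1$. Then
\[
|B|\ge w_{k_3}-\Delta-w_{k_2}\ge N_2-N_1-3\Delta=\frac{3\Delta}{\zeta},\qquad
|B|+|B'|=w_{k_4}-w_{k_1}\le\frac{3\Delta}{\zeta}+5\Delta ,
\]
and so $|B'|\le5\Delta$.

Fix a task $j$. Call a slot $s=(q,r)\in B\cup B'$ \emph{active} if $q$ produces a narrow record in it,
from a list that contains $j$ and has at most $t'$ entries. For an active slot, let $Y_s$ be $+1$ if $q$
performs $j$ correctly, $-1$ if it performs $j$ incorrectly, and $0$ otherwise. Whatever the list is,
\[
\Prb[Y_s=1\mid\text{past}]=(1-p_q)/t',\qquad\Prb[Y_s=-1\mid\text{past}]=p_q/t' .
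\]
For a slot that is not active, let $Y_s$ be a fresh auxiliary variable with this same distribution.
Order the slots by round and then by processor. The conditional distribution of each $Y_s$ given its
predecessors is fixed, so the $Y_s$ are independent. Put
\[
S'_j=\sum_{s\in B}Y_s-\sum_{s\in B'}|Y_s| .
\]
By \eqref{eq:core}, $\Ex S'_j\ge(2\zeta|B|-5\Delta)/t'\ge\Delta/t'$. The variance is $O(\Delta/t')$.
Lemma~\ref{lem:conc}(i) gives
$\Prb[S'_j\le0]\le2\exp(-\Omega(\Delta/t'))=\exp(-\Omega(\Lambda^{3/2}))=o(e^{-\Lambda})$.
Hence \whp{} $S'_j>0$ for all $j$.

Assume this, the event $\mathcal G$, and the conclusion of Lemma~\ref{lem:broad}. Consider a processor
$i$ as it fixes its results. The results taken from verdicts are correct. Suppose $i$ has no verdict for
$j$. Records travel together with verdicts, so the author of any narrow record in $R_i$ had no verdict
for $j$ when it produced the record. Its list therefore contained $j$, and had at most $t'$ entries.
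By Lemma~\ref{lem:views}, the narrow records in $R_i$ include those of all slots in $B$, and the others
come from $B'$. All these slots are thus active. The correct narrow records for $j$ in $R_i$ therefore
outnumber the incorrect ones by at least $S'_j>0$, and $i$ chooses the correct value.
\end{proof}

\subsection{Termination and Complexity}

\begin{lemma}\label{lem:halt}
On $\mathcal G$, the execution ends before stage $k^*$, and its time $T$ satisfies
$\Phi(T)\le(1+\eta)W$.
\end{lemma}

\begin{proof}
Let $k_5$ be the first stage $k\ge k_4$ that is not thin, and let $k_6$ be the first stage $k\ge k_5+2$
that is not thin. A stage $k$ with $k_4\le k\le k_6+1$ can contain core slots only if
\[
k+1\in\{k_5,\;k_5+1,\;k_6,\;k_6+1,\;k_6+2\}.
\]
For $k'=\min\{k_6+1,k^*\}$, Lemma~\ref{lem:count} and \eqref{eq:budget} therefore give
\[
w_{k'+1}\le w_{k_4}+5\cdot3\gamma W+10\gamma W\le N_2+4\Delta=(1+\eta)W\le2W .
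\]
So $k'<k^*$, which means that $k'=k_6+1$. It remains to show that no processor runs beyond stage $k_6+1$.

Suppose first that the schedule is dense and that a member $i$ halts at the end of a stage $k<k_6$ of
\epoch{a}. When it retired, it had $E_i\cup G_i=C_i\cup G_i=P$, so all non-members were gone. During
stage $k$ it reported this knowledge to all live members. They all halt or crash by the end of stage $k+1$.

Otherwise stages $k_5$ and $k_6$ are complete, by Lemmas~\ref{lem:a-complete} and~\ref{lem:b-complete}.
Here we use that a stage of \epoch{a} that is not thin can occur only in a dense schedule.
Every processor $q$ running at the start of stage $k_5$ has $q\in E_q$, by Lemma~\ref{lem:views}.
So after that stage every running processor $i$ has $E_i\cup G_i=P$, and all non-members are gone by the
end of stage $k_5+1$. Every processor $q$ running at the start of stage $k_6$ thus has $q\in C_q$.
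After that stage every running processor $i$ also has $C_i\cup G_i=P$, and it retires in stage $k_6+1$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\zeta\in(0,\frac12)$ and $\alpha>0$. There is a constant $c_1=c_1(\zeta,\alpha)$ such that the
following holds for every fixed $\eta\in(0,1]$, all sufficiently large $n$, all $t\ge n$, and every
admissible oblivious adversary. With probability at least $1-n^{-\alpha}$, algorithm \alg{} succeeds,
sends at most $c_1n/\eta$ messages, and has time $T$ with
\[
\Phi(T)\le(1+\eta)\,\frac{t\ln(tn^\alpha)}{D}.
\]
In particular, its work is at most $(1+\eta)W$. If $f$ processors crash, its time is at most
$(1+\eta)W/(n-f)$.
\end{theorem}

\begin{proof}
Termination and the bound on $\Phi(T)$ are given by Lemma~\ref{lem:halt}. Every processor that halts is
enlightened by Lemma~\ref{lem:safe}, and its results are correct by Lemma~\ref{lem:narrow}.
By Lemmas~\ref{lem:a-messages} and~\ref{lem:b-messages}, at most $(310+60z)n/\gamma$ messages are sent.
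So we may take $c_1=13c_0(310+60z)$. The total probability of failure is $o(n^{-\alpha})$.
\end{proof}

In~\cite{DKRS} the case $t>n$ is reduced to the case $t=n$ by treating a chunk of $\lceil t/n\rceil$
tasks as one task. Under this \emph{chunk convention}, $p_i$ is the probability that processor $i$
returns an incorrect result for a chunk.

\begin{corollary}\label{cor}
Suppose that $t\le n^{O(1)}$, or that $t\ge n$ is arbitrary and the chunk convention applies. Against
every admissible oblivious adversary, with probability at least $1-n^{-\alpha}$, the problem is solved
with work $O(t\log n)$ and $O(n)$ messages. The time is $O(t\log n/n^\varepsilon)$ in model
$\mathcal F_{fp}$ and $O(t/\log^{c-1}n)$ in model $\mathcal F_{pl}$.
\end{corollary}

\begin{proof}
Take $\eta=1$ in Theorem~\ref{thm:main}. In the first case $W=O(t\log n)$. In the second case run the
algorithm on $n$ chunks, which is allowed because the analysis does not require binary outcomes.
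Each compute step then takes $\lceil t/n\rceil$ rounds. This multiplies time and work by
$\lceil t/n\rceil$ and adds no messages.
\end{proof}

\section{Lower Bounds}\label{lower}

In this section all $p_i$ equal $p$, so every schedule with a survivor is admissible. Errors affect
individual tasks, as in Section~\ref{model}. The correct results form a vector $x\in\{0,1\}^t$.
We consider \emph{black-box} algorithms, which have access to $x$ only by performing tasks and must
meet their guarantees for every $x$. We may therefore take $x$ uniformly at random, and we do so.

\subsection{Work, Time, and Messages}

A \emph{procedure} is a sequential randomized algorithm that adaptively performs tasks, with error
probability $p$, and outputs some $O\in\{0,1\}^t\cup\{\bot\}$. A procedure can simulate any finite
prefix of a distributed execution. Let $S_j$ now denote the number of correct minus the number of
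incorrect performances of task $j$. Let $S=\sum_jS_j$, and let $N$ be the total number of performances.

\begin{lemma}\label{lem:measure}
Suppose a procedure always has $N\le w$, and let $\epsilon=\Prb[O\notin\{x,\bot\}]$.
Then $\Ex S=2\zeta\,\Ex N$, and
\begin{align}
\epsilon&\ge\Ex\Big[\mathbf 1_{O=x}\sum_j\lambda^{-S_j}\Big],\label{eq:com}\\
\Prb[O=x]&\le\frac{w}{t^2}+\frac{\lambda\epsilon}{t}\,e^{Dw/t}.\label{eq:succ}
\end{align}
\end{lemma}

\begin{proof}
Fix the coins of the procedure and a sequence of answers that leads to an output $y\ne\bot$. Compare the
probability of this sequence when $x=y$ with its probability when $x$ is $y$ with bit $j$ flipped.
The second is $\lambda^{-S_j}$ times the first, where $S_j$ is computed relative to $y$. Summing over
sequences and averaging over coins, we see that $\Ex[\mathbf 1_{O=x}\lambda^{-S_j}]$ is the probability
that $O$ differs from $x$ exactly in position $j$. These events are disjoint, which proves~\eqref{eq:com}.

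The quantity $S-2\zeta N$ is a stopped martingale with mean zero and variance at most $w$.
So $S\le2\zeta w+t$, except with probability at most $w/t^2$. When this inequality holds, convexity gives
$\sum_j\lambda^{-S_j}\ge t\lambda^{-S/t}\ge(t/\lambda)e^{-Dw/t}$.
Substituting in \eqref{eq:com} yields \eqref{eq:succ}.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a black-box algorithm, with all $p_i=p$ and $x$ uniform.
\begin{enumerate}
\item[(a)] Fix $\eta\in(0,1)$. Take any admissible schedule under which the probability that some
processor halts with wrong results is at most $n^{-\alpha}$. With probability $1-o(1)$, no processor
halts until more than $(1-\eta)W$ task performances have taken place. In that event the work and
$\Phi(T)$ both exceed $(1-\eta)W$.
\item[(b)] Suppose that, without crashes, the algorithm succeeds with at most $n/2$ messages and work at
most $w$, with probability at least $\frac12$. Then $w\ge nt\ln t/(8D)$ for sufficiently large $n$.
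\end{enumerate}
\end{theorem}

\begin{proof}
(a) Simulate the algorithm until the first processor halts, and output its results. Output $\bot$ if this
would take more than $(1-\eta)W$ performances. By \eqref{eq:succ},
\[
\Prb[O\ne\bot]\le n^{-\alpha}+W/t^2+\lambda e^{-\eta\Lambda}=o(1).
\]

(b) In an execution as described, at least $n/2$ processors receive no message, and at most $n/4$ run for
more than $4w/n$ rounds. So there is a processor $i$ that, with probability at least $\frac18$, receives
nothing and halts with the correct results within $4w/n$ rounds. Simulating $i$ alone gives a procedure
with $N\le4w/n$ and $\Prb[O=x]\ge\frac18$. If $4w/n\le t\ln t/(2D)$, then \eqref{eq:succ} with
$\epsilon\le1$ gives $\Prb[O=x]=o(1)$, a contradiction.
\end{proof}

If $f$ processors crash in the first round, then $\Phi(T)\le n+(n-f)T$. Part (a) then gives
$T\ge(1-o(1))W/(n-f)$, so the time bound of Theorem~\ref{thm:main} is tight for every $f$.
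Part (a) also shows that, without the chunk convention, the factor $\log t$ cannot be replaced by
$\log n$ when $t$ is superpolynomial in $n$.

\subsection{The Trade-off between Work and Messages}

If processors send about $\mu$ messages each, one expects a crash at a random time to erase about a
$1/\mu$ fraction of the victim's work. This is not yet a proof, since in a synchronous system the victim's
silence may itself be informative. We therefore pair executions in which a silent processor crashes just
before, or just after, a block of work. The other processors cannot tell these executions apart.
Averaging \eqref{eq:com} over them gives a gain by strict convexity.

\begin{theorem}\label{thm:tradeoff}
There is a constant $c_2=c_2(\zeta)>0$ such that the following holds for every fixed $\mu\ge1$ and
$\alpha>0$, all sufficiently large $n$, and all $t\ge n$. Suppose that against every admissible oblivious
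adversary, with probability at least $1-n^{-\alpha}$, a black-box algorithm succeeds with at most $\mu n$
messages and work at most $w$. Then $w\ge(1+c_2/\mu)W$.
\end{theorem}

\begin{proof}
Let $\delta=n^{-\alpha}$, $\kappa=\ln\cosh(\frac12\ln\lambda)>0$, and $c_2=\kappa\zeta/(400D)$.
Since $c_2<1$, we may assume that $w\le2W$. We may also assume that a running processor performs a task
in every compute step, because it can ignore the result. Put
\[
K=\lceil20\mu\rceil+1\le22\mu,\qquad g=\Big\lfloor\frac{W}{2nK}\Big\rfloor,\qquad
H=\Big\lceil\frac{4W}{n}\Big\rceil .
\]
Note that $g\to\infty$.

\p{The schedule.}
Divide the first $Kg$ rounds into $K$ blocks of $g$ rounds. For each processor $i\le n/2$, mark each block
independently with probability $1/K$, and draw a fair bit $b_i$. The first marked block, if there is one,
is the \emph{crash block} of $i$. If $b_i=0$, then $i$ crashes at the very start of this block.
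If $b_i=1$, then $i$ crashes at the very start of the round that follows the block. There are no other
crashes. The schedule is drawn in advance, independently of everything else, so the guarantee of the
algorithm applies to it.

Consider the procedure that simulates $H$ rounds. It outputs the results of the first processor to halt,
with ties broken by identifier, or $\bot$ if none halts. It always has $N\le nH\le5W$. At least $n/2$
processors never crash, so if the work is at most $2W$, then one of them halts by round $H$. Hence
\begin{equation}\label{eq:guar}
\Prb[O=x]\ge1-\delta,\qquad\Ex N\le w+5\delta W .
\end{equation}

\p{Mute processors.}
Draw the error bits of all pairs $(i,r)$ with $r\le H$ in advance. A sample point consists of $x$, the
coins, the error bits, the marks, and the bits $b_i$. Call processor $i$ \emph{mute} if it has a crash
block, has not halted before that block, and would neither send nor halt if it ran through the block on
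the messages addressed to it there. For a mute $i$, let $s_{ij}$ be the number of correct minus incorrect
performances of task $j$ in this run through the block. Let $\sigma_i=\sum_js_{ij}$.

Flipping the bit $b_i$ of a mute processor changes no message that is sent. It therefore changes neither
the set of mute processors, nor any of the numbers $s_{i'j}$, nor the output $O$. Such flips partition
the sample space into classes. On each class, the bits of the mute processors are independent and fair,
and $S_j$ equals a constant plus $\sum_{i\text{ mute}}b_is_{ij}$. Let $\overline\Ex$ denote expectation
conditioned on the class. Then
\[
\overline\Ex\,\lambda^{-S_j}
=\lambda^{-\overline\Ex S_j}\prod_{i\text{ mute}}\cosh\big(\tfrac12s_{ij}\ln\lambda\big)
\ge\exp\Big(-\ln\lambda\cdot\overline\Ex S_j+\kappa\sum_{i\text{ mute}}|s_{ij}|\Big).
\]
The inequality holds because $s_{ij}$ is an integer and $\ln\cosh$ is even, convex, and zero at zero.
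Define
\[
Y=\ln\lambda\cdot\overline\Ex S-\kappa\sum_{i\text{ mute}}|\sigma_i| .
\]
Sum over $j$, and use convexity and $\sum_j|s_{ij}|\ge|\sigma_i|$. This gives
$\sum_j\overline\Ex\,\lambda^{-S_j}\ge te^{-Y/t}$. The event $O=x$ is a union of classes, so
\eqref{eq:com}, \eqref{eq:guar}, and Jensen's inequality yield
\[
\delta\ge\Ex\big[\mathbf 1_{O=x}\,te^{-Y/t}\big]\ge(1-\delta)\,t\exp\big(-\Ex[Y\mid O=x]/t\big).
\]
Thus $\Ex[Y\mid O=x]\ge t\Lambda-t=DW-o(W)$. Since $|Y|=O(W)$ always, also $\Ex Y\ge DW-o(W)$.
On the other hand, $\ln\lambda\cdot\Ex S=D\,\Ex N\le Dw+o(W)$. We conclude that
\begin{equation}\label{eq:gain}
Dw\ge DW+\kappa\,\Ex\sum_{i\text{ mute}}|\sigma_i|-o(W).
\end{equation}

\p{Counting mute processors.}
Whether $i$ is mute does not depend on $b_i$, so we may compute the probability of this event given
$b_i=1$. A processor $i\le n/2$ has a crash block with probability at least $1-1/e$. Given $b_i=1$, it is
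then mute unless it halts by round $Kg$ or sends a message in its crash block.

At most $W/2$ task performances take place in the first $Kg$ rounds. By Theorem~\ref{thm:lower}(a), the
first exception has probability $o(1)$, and conditioning on $b_i=1$ at most doubles this probability.

For the second exception, fix a block $\beta$. When $b_i=1$, the execution up to the end of block $\beta$
does not depend on whether $\beta$ is marked for $i$. Hence
\[
\Prb[\,\beta\text{ is the crash block of $i$, and $i$ sends in }\beta\mid b_i=1\,]
\le\frac{\Prb[\,i\text{ sends in }\beta\,]}{K-1}.
\]
The expected number of pairs $(i,\beta)$ such that $i$ sends in $\beta$ is at most $\mu n+\delta nK$.
So the right-hand sides add up to at most $n/20+o(n)$. The expected number of mute processors is
therefore at least $(1-1/e)\lfloor n/2\rfloor-n/20-o(n)\ge n/4$.

The $g$ error bits in a crash block are independent of the marks. By Chebyshev's inequality, the
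probability that their correct outcomes exceed their incorrect ones by less than $\zeta g$ is $o(1)$.
So the expected number of mute processors with $\sigma_i\ge\zeta g$ is at least $n/5$, and
\[
\Ex\sum_{i\text{ mute}}|\sigma_i|\ge\frac{\zeta gn}{5}\ge\frac{\zeta W}{15K}\ge\frac{\zeta W}{330\mu}.
\]
Substituting in \eqref{eq:gain} gives $w\ge(1+c_2/\mu)W$ for sufficiently large $n$.
\end{proof}

For a constant $\mu\ge c_1$, we can apply Theorem~\ref{thm:main} with $\eta=c_1/\mu$. Together with
Theorem~\ref{thm:tradeoff}, it shows that for large $n$ the least work attainable with $\mu n$ messages
and failure probability $n^{-\alpha}$ lies between $(1+c_2/\mu)W$ and $(1+c_1/\mu)W$.

\section{Conclusion}\label{conclusion}

We have determined the cost of decentralized computing with undependable workers in a synchronous
system, against an oblivious adversary that keeps the average error probability below a known constant
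less than $\frac12$. For any number of crashes short of $n$, a linear number of messages suffices to come
within a factor $1+\eta$ of the work needed with an infallible master. For small fixed $\eta$, the number
of messages required is $\Theta(n/\eta)$.

Several questions remain. Our messages carry the sender's entire knowledge, and a volunteer may exchange
messages with all processors in one round. We have not tried to minimize either the number of bits or
the load on a single processor. The analysis also uses obliviousness in two places: the committee must be
a fair sample of the live processors, and the loss of a record must not depend on its value.
It would be interesting to find the corresponding trade-off for an adaptive adversary, and for
algorithms that are not given $\zeta$.

\end{document}
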